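# A Short Convergence Proof for Private Adaptive Optimization with Delayed Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching between non-adaptive and adaptive updates makes a private optimizer awkward to analyze. For DP², the delayed-preconditioner method of Li et al. (ICLR 2023), the existing convex analysis tracks every switch, using two four-way case distinctions, an induction, and a measure of gradient similarity. We derive the same guarantee from *one weighted telescoping sum over the first SGD phase*. The argument needs weaker hypotheses and no similarity measure. It recovers the published inequality, constants included, whenever the delay is at most half of the training horizon. For longer delays, we show by example that the published inequality is false as printed, and the same argument proves it with one exponent raised by one.

## 1 Introduction

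The noise that protects privacy in DP-SGD [1] also corrupts the gradient statistics on which optimizers such as RMSProp rely. To reduce this effect, Li et al. [4] introduced DP². It alternates phases of private SGD with phases of private RMSProp, and builds each preconditioner from gradients averaged over the preceding SGD phase. Their main result [4, Theorem 2] bounds the optimization error on convex problems. Its proof is long because the norm in which progress is measured changes at every switch, and because fresh gradients are compared with stale preconditioners. This raises a question: **Can the guarantee be proved without following the preconditioner at all?**

It can. The theorem concerns the best iterate, and the first SGD phase occupies a constant fraction of the run, so it is natural to look for a good iterate there. The obstacle is the noise term. The theorem divides the accumulated noise by the horizon $T$, whereas a single phase only lets us divide by its length $s$. The bounded-iterates assumption closes this gap. Applied to the second iterate, it bounds the noise variance by the squared radius, up to the step size. The excess noise then fits into the first term of the bound.

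**Contributions.** We give a self-contained proof of the convex guarantee for DP² (Theorem 1). It has no induction, no analysis of switches, and no moment bound on the preconditioner. It also yields a smaller intermediate bound in which no preconditioner appears. Finally, we determine the delays for which the printed statement holds (Proposition 1).

## 2 Background and Related Work

**Analyses of private adaptive methods.** The closest work is the original proof [4, Appendix A]. It resembles the analysis of AdaDPS [5], which extends the RMSProp analysis of Mukkamala and Hein [6]. It first bounds a moment of the preconditioner. It then telescopes distances in a changing norm, treating four kinds of consecutive steps separately. Last, it bounds the gradient terms by an induction over the same four cases, which introduces the similarity measure $h(s)$. Ganesh et al. [2] later related delayed preconditioning to other private adaptive methods. We know of no other proof of the convex guarantee for DP².

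**Weighted averages of SGD iterates.** Our tools are classical. The one-step inequality and the averaging of a final portion of the iterates appear in Nemirovski et al. [7]. See also [8] for suffix averaging and [3] for increasing weights. Summation by parts against a bound on the iterates follows Zinkevich [9]. What we add is the reduction of the DP² bound to one phase, and the treatment of the noise that makes this reduction preserve the constants.

**Notation.** The objective is $F(w)=\frac1n\sum_{i=1}^n f(x^i;w)$ on $\mathbb R^d$, with a minimizer $w^*$. Arithmetic on vectors is coordinate-wise. We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_D^2=\sum_j D_ju_j^2$, and $[T]=\{1,\dots,T\}$. The learning rate, called $\alpha^t$ in [4], is called $\eta_t$ here, so superscripts on $\alpha$ are always powers.

## 3 DP²: The Algorithm and Its Schedule

Fix integers $1\le s\le T$. As in [4, Theorem 2], iterations are numbered from $1$. Iteration $t$ draws a fresh uniform mini-batch $B$ of size $b$, computes $g^{i,t}=\nabla f(x^i;w^t)$ for $i\in B$, and sets

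$$
\tilde g^t=\frac1b\sum_{i\in B}\operatorname{clip}\!\left(\frac{g^{i,t}}{D^t},C\right)+N^t,
\qquad w^{t+1}=w^t-\eta_t\tilde g^t .
$$

Here $\operatorname{clip}(\cdot,C)$ projects onto the ball of radius $C$, and $N^t\sim\mathcal N(0,\sigma^2C^2I/b^2)$ is independent of the batch and the past. We write

$$
g^t=\frac1b\sum_{i\in B}g^{i,t},\qquad V=\mathbb E\|N^t\|^2=\frac{d\sigma^2C^2}{b^2}.
$$

The method begins with an SGD phase, where $D^t=\mathbf 1$. Every $s$ iterations it switches between SGD and RMSProp, where $D^t=\sqrt v+\epsilon$ with $\epsilon>0$. Initially $v=0$. At the start of each RMSProp phase, $v\gets\beta v+(1-\beta)(G/s)^2$, where $\beta\in(0,1)$ and $G$ is the sum of the $\tilde g^t$ over the preceding SGD phase.

**Learning rates.** By Hermite's identity $\lfloor x\rfloor+\lfloor x+\frac12\rfloor=\lfloor 2x\rfloor$, the schedule of [4] and the exponent in its bound are

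$$
\eta_t=\frac{\alpha^{\lfloor\frac t{2s}\rfloor+\lfloor\frac{t+s}{2s}\rfloor+1}}{\sqrt t}=\frac{\alpha^{\lfloor t/s\rfloor+1}}{\sqrt t},
\qquad
K:=\left\lfloor\frac1{2\upsilon}\right\rfloor+\left\lfloor\frac{1+\upsilon}{2\upsilon}\right\rfloor=\left\lfloor\frac1\upsilon\right\rfloor ,
$$

where $\upsilon=s/T$. The set $T_\upsilon$ of [4] contains the times of the switches from RMSProp to SGD, together with $T$. It has $m:=\lceil T/(2s)\rceil$ elements.

**Properties used.** The proof needs only two facts about the preconditioner:

- **(P1)** $D^t=\mathbf 1$ for $1\le t<s$.
- **(P2)** Every coordinate of every $D^t$ is at least $\min\{\epsilon,1\}$.

Both hold whether iteration $s$ is counted as the last SGD step or the first RMSProp step. Each convention occurs in [4].

## 4 Convergence Analysis

### 4.1 Convex Cases

**Assumption 1 (Bounded iterates in mean square).** $\mathbb E\|w^t-w^*\|^2\le R^2$ for all $t\in[T]$.

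**Assumption 2 (Bounded gradients).** $\|g^{i,t}\|\le C$ for all $i\in[n]$ and $t\in[T]$.

Assumption 2 is the same as in [4]. Assumption 1 is weaker than the condition $\|w^t-w^*\|\le R$ imposed there. The weaker form is useful because Gaussian noise is unbounded, so the pointwise condition can hold almost surely only when there is no noise.

**Theorem 1 (Convergence of DP² for convex problems).** *Suppose that $F$ is convex and Assumptions 1 and 2 hold. Let $0<\alpha\le\min\{\epsilon,1\}$ and $\kappa\ge\alpha^2C^2$. Then for every $\upsilon=s/T\in(0,1]$,*

$$
\min_{t\in[s]}\mathbb E[F(w^t)]-F(w^*)\le\frac{m\,(R^2+\alpha^2C^2)}{\alpha\sqrt T}+\frac1T\sum_{t=1}^{s-1}\frac V{\sqrt t}. \tag{1}
$$

*Consequently,*

$$
\min_{t\in[T]}\mathbb E[F(w^t)]-F(w^*)\le\frac{R^2+\kappa}{\alpha^{\max\{K,2\}}}\frac1{\sqrt T}\sum_{t\in T_\upsilon}\mathbb E\|D^t\|_1+\frac1T\sum_{t=1}^T\frac{\alpha^{\lfloor t/s\rfloor}}{\sqrt t}\,\mathbb E\|N^t\|^2_{D^t}. \tag{2}
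$$

The proof is in Appendix A.1.

**Comparison with the published statement.** Theorem 2 of [4] is stated for "a small constant $\upsilon\in(0,1]$". It asserts (2) with the exponent $K$, for the parameters

$$
\alpha=\min\left\{\epsilon,\frac1{\sqrt M+\epsilon},1\right\},\qquad
\kappa\ge\max\left\{\alpha^2C^2,\frac{C\,h(s)}{\epsilon\sqrt{1-\beta}}\right\},\qquad
M=C^2+\frac{\sigma^2C^2}{sb^2}. \tag{3}
$$

Here $h(s)$ is any upper bound, over $t\in[T]$, on $\mathbb E\|g^t\|_1/(\mathbb E\|G/s\|_1+d\epsilon)$, with $G$ the latest completed accumulator.

These parameters satisfy our hypotheses, and $K\ge2$ exactly when $\upsilon\le\frac12$. Thus **for every $\upsilon\le\frac12$, Theorem 1 contains the published theorem with its exact constants**. The conditions involving $M$ and $h(s)$ are unnecessary, and clipping may occur during the RMSProp phases. The simplified rate in [4, Corollary 1] follows from (2) by suppressing constants.

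**Role of the preconditioner.** For $\upsilon\le\frac12$, the right side of (1) is term by term at most the published bound, and its first term is smaller by a factor of at least $d\,\alpha^{2-K}$. Yet (1) is a statement about DP-SGD alone. The published bound therefore cannot by itself show a gain from preconditioning. This has no bearing on the gains observed in the experiments of [4].

### 4.2 Long Delays

For $\upsilon>\frac12$ we have $K=1$, and (2) has $\alpha^2$ where the published bound has $\alpha$. The published bound is false in this range.

**Proposition 1 (The exponent $K=1$ is too small).** *Fix $\beta\in(0,1)$ and a rational $\upsilon\in(\frac12,1)$. There is a smooth convex problem in one dimension, satisfying Assumptions 1 and 2 and with parameters as in (3), for which (2) fails if $\max\{K,2\}$ is replaced by $K$. No clipping occurs. One may take $\sigma>0$, or take $\sigma=0$ and have $\|w^t-w^*\|\le R$ pointwise.*

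The example is in Appendix A.2 and is not needed for Theorem 1. The discrepancy appears to be an off-by-one slip. The estimates in [4, Appendix A.1] divide by $\eta_T=\alpha^{K+1}/\sqrt T$, so they lead to the exponent $K+1$. Since $\max\{K,2\}\le K+1$, Theorem 1 implies that version for every $\upsilon\in(0,1]$.

At $\upsilon=1$, the printed statement depends on the convention for iteration $s=T$. If this is an SGD step, then $D^T=\mathbf 1$ and the statement follows from (1). If it is an RMSProp step, the same example refutes it.

## 5 Conclusion and Future Work

The convex guarantee for DP² follows from a weighted analysis of its first SGD phase, once the radius bound is also used to control the noise. Our argument concerns the setting of that guarantee: the best iterate of the unprojected algorithm. We have not revisited the separate non-convex result of [4]. It would be valuable to find a bound that explains the observed benefit of delayed preconditioners, which would have to use the progress made during the adaptive phases.

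## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *Conference on Computer and Communications Security*, 2016.

[2] A. Ganesh, B. McMahan, and A. Thakurta. On design principles for private adaptive optimizers. arXiv:2507.01129, 2025.

[3] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[4] T. Li, M. Zaheer, Z. Liu, S. Reddi, B. McMahan, and V. Smith. Differentially private adaptive optimization with delayed preconditioners. In *International Conference on Learning Representations*, 2023. arXiv:2212.00309.

[5] T. Li, M. Zaheer, S. Reddi, and V. Smith. Private adaptive optimization with side information. In *International Conference on Machine Learning*, 2022.

[6] M. C. Mukkamala and M. Hein. Variants of RMSProp and Adagrad with logarithmic regret bounds. In *International Conference on Machine Learning*, 2017.

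[7] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

[8] A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In *International Conference on Machine Learning*, 2012.

[9] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.

## A Proofs

### A.1 Proof of Theorem 1

Let $\Delta$ be the left side of (1). For $t\in[s]$, put $\gamma_t=\alpha/\sqrt t$ and $a_t=\mathbb E\|w^t-w^*\|^2$. Put $V_t=V$ for $t<s$, and set $V_s=a_{s+1}=0$.

**One step.** For every $t\in[s]$,

$$
a_{t+1}-\gamma_t^2V_t\;\le\;\mathbb E\|w^t-w^*-\gamma_tg^t\|^2\;\le\;a_t-2\gamma_t\Delta+\gamma_t^2C^2. \tag{4}
$$

For the right inequality, expand the square and use $\mathbb E[g^t\mid w^t]=\nabla F(w^t)$, convexity, and $\|g^t\|\le C$. The left inequality is trivial for $t=s$. For $t<s$ it is an equality: (P1) and Assumption 2 give $w^{t+1}=w^t-\gamma_t(g^t+N^t)$, and $N^t$ is centered and independent of $(w^t,g^t)$.

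If $s>1$, this equality at $t=1$ shows that $\alpha^2V\le a_2\le R^2$. Since $V_s=0$, in all cases

$$
\alpha^2V_t\le R^2\qquad(t\in[s]). \tag{5}
$$

**One telescoping sum.** We average over the last three quarters of the phase. Let $p_t$ be $\frac4{3s}$ times the length of $[t-1,t]\cap[s/4,s]$. Then $p_1\le\dots\le p_s\le\frac4{3s}$, the $p_t$ sum to $1$, and

$$
\sum_{t=1}^s\frac{p_t}{\sqrt t}\le\frac4{3s}\int_{s/4}^s\frac{dx}{\sqrt x}=\frac4{3\sqrt s}. \tag{6}
$$

The numbers $q_t=p_t/(2\gamma_t)$ are nondecreasing, so with $q_0=0$,

$$
\sum_{t=1}^sq_t(a_t-a_{t+1})=\sum_{t=1}^s(q_t-q_{t-1})a_t\le q_sR^2\le\frac{2R^2}{3\alpha\sqrt s}.
$$

Multiplying (4) by $q_t$, summing, and using (6) gives

$$
\Delta\le A+Z,\qquad\text{where}\quad A=\frac23\cdot\frac{R^2+\alpha^2C^2}{\alpha\sqrt s},\quad Z=\frac\alpha2\sum_{t=1}^sp_t\frac{V_t}{\sqrt t}.
$$

**Splitting the noise.** By (5) and (6), $Z\le A$. Keeping a $1/m$ share of $Z$ and applying this bound to the rest, we get

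$$
\Delta\le\Big(2-\frac1m\Big)A+\frac Zm .
$$

We compare these two terms with those of (1), using $T\le2ms$.

For the first term, note that $\frac23(2-\frac1m)\le\sqrt{m/2}$ for every positive integer $m$. Indeed, for $m=1,2,3$ the left side equals $\frac23,1,\frac{10}9$, and for $m\ge4$ it is below $\frac43<\sqrt2$. Hence

$$
\Big(2-\frac1m\Big)A\le\frac{m(R^2+\alpha^2C^2)}{\alpha\sqrt{2ms}}\le\frac{m(R^2+\alpha^2C^2)}{\alpha\sqrt T}.
$$

For the second term, $V_t/\sqrt t$ is nonincreasing. Its average under the nondecreasing weights $p_t$ is therefore at most its uniform average (Chebyshev's sum inequality). As $\alpha\le1$,

$$
\frac Zm\le\frac1{2ms}\sum_{t=1}^s\frac{V_t}{\sqrt t}\le\frac1T\sum_{t=1}^{s-1}\frac V{\sqrt t}.
$$

This proves (1).

**From (1) to (2).** By (P2), $\sum_{t\in T_\upsilon}\mathbb E\|D^t\|_1\ge md\alpha$. Also $\alpha^{\max\{K,2\}}\le\alpha^2$ and $\kappa\ge\alpha^2C^2$. So the first term of (2) is at least that of (1). By (P1), the summands with $t<s$ in the second term of (2) are exactly those of (1), and the others are nonnegative. Finally, the minimum over $[T]$ is at most the minimum over $[s]$. $\qquad\blacksquare$

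### A.2 Proof of Proposition 1

Take $T$ large with $s=\upsilon T$ an integer. Define $\epsilon$ by $4\epsilon^3\sqrt T=1$, so that $\epsilon\to0$ as $T\to\infty$. Let $d=n=b=C=1$, and set

$$
F(w)=\epsilon\sqrt{1+w^2},\qquad w^1=\frac1\epsilon,\qquad R=\frac2\epsilon,\qquad 0\le\sigma\le\frac\epsilon{\sqrt T}.
$$

Then $w^*=0$, $|g^t|\le\epsilon$, and $|g^t/D^t|\le1$. Thus Assumption 2 holds, no clipping occurs, and $h(s)=1$ is admissible. For small $\epsilon$, (3) gives $\alpha=\epsilon$ and allows $\kappa=R^2$.

**The error stays large.** SGD steps have $\eta_t\le\epsilon/\sqrt t$, and RMSProp steps have $\eta_t=\epsilon^2/\sqrt t$. In both cases $\eta_t|g^t/D^t|\le\epsilon^2/\sqrt t$. Therefore $w^t=1/\epsilon-u_t-\xi_t$, where

$$
|u_t|\le2\epsilon^2\sqrt T=\frac1{2\epsilon},\qquad \xi_t=\sum_{k<t}\eta_kN^k,\qquad\mathbb E\xi_t=0,\qquad\mathbb E\xi_t^2\le T\sigma^2\le\epsilon^2 .
$$

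It follows that $(\mathbb E|w^t|^2)^{1/2}\le\frac3{2\epsilon}+\epsilon\le R$. So Assumption 1 holds, and it holds pointwise if $\sigma=0$. Moreover, for every $t\in[T]$,

$$
\mathbb E[F(w^t)]-F(w^*)\ge\epsilon\,\mathbb E[w^t]-\epsilon\ge\tfrac12-\epsilon .
$$

**The printed bound tends to zero.** We have $K=1$ and $T_\upsilon=\{T\}$, and iteration $T$ lies in the first RMSProp phase. In that phase $\mathbb E\sqrt v\le\mathbb E|G/s|\le\epsilon+\sigma\le2\epsilon$, so $\mathbb E D^t\le3\epsilon\le1$. Hence $\mathbb E\|N^t\|_{D^t}^2=\sigma^2\,\mathbb E D^t\le\epsilon^2$ in both phases. The right side of (2) with exponent $K$ is thus at most

$$
\frac{2R^2\cdot3\epsilon}{\epsilon\sqrt T}+\epsilon^2=96\epsilon+\epsilon^2,
$$

which is less than $\frac12-\epsilon$ for large $T$. $\qquad\blacksquare$
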